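# Separating Strategic and Temporal Reasoning in Multiagent Concurrent Games: The Role of the Parity Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajasekaran and Vardi separated strategic from temporal reasoning by compiling finite-horizon goals to deterministic finite automata (DFAs) before searching for Nash equilibria. We study how far this separation extends. We fix a solution concept, that is, a first-order sentence about pure strategies in a perfect-information game with fixed agents and actions, and take only the goals as input. For deterministic automata with boundedly many parity priorities, DFAs included, standard methods evaluate every concept in polynomial time. We prove that this fails beyond bounded parity index. For every $k$, some two-agent concept is $k$-EXPSPACE-hard when one goal is an input LTL formula or parity automaton, although it is in 2EXPTIME for $\mathrm{LTL}_f$ goals. Furthermore, for any fixed Borel goal of infinite index on one agent's actions, such as a one-dimensional mean-payoff goal, a fixed three-agent concept is undecidable when the remaining goals are DFAs.

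## 1 Introduction

Many questions about the design of reactive systems are questions about games. Synthesis is a game between a system and its environment [21]. With several self-interested components, a standard model is the *iterated Boolean game* (iBG) [9], in which the agents choose actions simultaneously forever and each wants the resulting trace to satisfy a temporal goal.

A question about such a game has a strategic part, the *solution concept*, and a temporal part, the goals. Rajasekaran and Vardi [22] proposed to account for the two separately. They compiled finite-horizon goals to DFAs and proved that the remaining problem, the existence of a Nash equilibrium with prescribed winners, is PSPACE-complete. They suggested Strategy Logic with finite-horizon goals as a way to reach other concepts. This raises two questions. Does the separation hold for every solution concept, and does it depend on the horizon being finite?

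Known results suggest that the horizon is irrelevant. Synthesis, equilibrium existence and rational synthesis are in 2EXPTIME for LTL goals [21, 9, 13], and the first two are already 2EXPTIME-complete for finite-horizon logics [6, 10]. In each case the bound is the cost of building deterministic automata.

The general theory does not settle the matter. Strategy Logic [5, 18] and its relatives have nonelementary lower bounds [18, 3, 14], but in those reductions the strategic part of the formula grows with the instance. The polynomial data complexity of Strategy Logic [18] fixes the goals along with the concept.

Here we fix the concept, including its agents and their actions, and vary only the goals. Strategies are pure and information is perfect. The decisive parameter is the *index* of a goal, the number of parity priorities needed to define it.

1. **Bounded index.** Every concept is in P on deterministic automata with boundedly many priorities, and hence in 2EXPTIME on $\mathrm{LTL}_f$ and $\mathrm{LDL}_f$ goals (Corollary 3.2). This part is essentially folklore.
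2. **Finite but unbounded index.** For every $k$, some two-agent concept is $k$-EXPSPACE-hard when one goal is an input LTL formula or deterministic parity automaton and the others are fixed DFAs (Theorem 5.2). For a suitable concept, witnessing strategies need $k$-fold exponential memory (Theorem 5.3), whereas with DFA goals memory linear in their product suffices.
3. **Infinite index.** For any Borel goal of infinite index on one agent's actions, a fixed three-agent concept is undecidable. That goal is held fixed, and the only input is a DFA (Theorem 6.3).

The second result is our main one. It shows, unconditionally, that moving from $\mathrm{LTL}_f$ to LTL can cost any number of exponentials for an unchanged strategic question. The third applies to a single mean-payoff goal. Two-player games with such a goal are decidable [25], and Velner's undecidability theorem [24] uses several weight dimensions.

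The obstacle to both lower bounds is that a fixed sentence receives only boundedly many bits from the goals, and a goal sees only one play. We repeat the same computation throughout the game tree and let a generic play compare two numbers through the least priority it sees infinitely often. Reading off truth values by Baire category is in the spirit of Gurevich and Shelah [8].

The closest earlier work concerns monadic logic with quantification over Borel sets. This logic is decidable on the real order [15]. The tree case was studied in [1] and recently proved undecidable, even for Boolean combinations of $F_\sigma$ sets [2]. Our Lemma 6.1 is a version of that theorem with one existential set variable. We prove it because we need this exact form. We claim no novelty for the undecidability of that theory, and the arguments may overlap. Our results differ in that the goals are given and cannot be quantified.

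## 2 Background

### 2.1 Automata Theory

We refer to [7] for automata on infinite words and trees. Write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

**Definition 2.1 (Goal, Index).** A *goal* over a finite alphabet $\Sigma$ is a subset of $\Sigma^\omega$. A function $\lambda:\Sigma^*\to\{0,\dots,p-1\}$ *defines* the set of words $t$ such that the least value taken by $\lambda$ on infinitely many prefixes of $t$ is even. The *index* of a goal is the least $p$ for which some such $\lambda$ defines it, and is infinite if there is none. A *deterministic parity automaton* (DPA) with $p$ priorities is a finite automaton computing such a $\lambda$.

As in [22], a trace satisfies a *DFA goal* if the DFA accepts one of its prefixes. Making the accepting states absorbing gives a DPA with two priorities. Formulas of $\mathrm{LTL}_f$ and $\mathrm{LDL}_f$ translate to doubly exponential DFAs [6]. LTL formulas translate to DPAs with doubly exponentially many states and exponentially many priorities [20]. Every goal of finite index is a Boolean combination of $G_\delta$ sets, so it lies in the Borel class $\mathbf\Delta^0_3$.

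Alternating parity tree automata are closed under Boolean operations at linear cost. They can be made nondeterministic at the cost of one exponential [19], and nondeterministic automata are closed under projection.

### 2.2 Games

Parity games are positionally determined [7]. A parity game with $V$ vertices and $d$ priorities can be solved in time $V^{O(1)}+2^{O(d\log d)}$ [4]. Turn-based two-player games with Borel winning sets are determined [16].

### 2.3 iBGs and Solution Concepts

We use the model of [22]. Each agent $i$ in a finite set $\Omega$ has a finite action alphabet $\Sigma_i$, and $\Sigma=\prod_i\Sigma_i$. A *strategy* of agent $i$ is a function $\Sigma^*\to\Sigma_i$. One strategy per agent determines a *primary trace* in $\Sigma^\omega$.

**Definition 2.2 (Solution Concept).** A *concept* $\Phi$ consists of $\Omega$, the alphabets $\Sigma_i$, goal symbols $G_1,\dots,G_m$, and a first-order sentence whose variables range over the strategies of specified agents. Its atoms are $G_j(\bar x)$, where $\bar x$ contains one variable per agent. Given goals $L_1,\dots,L_m\subseteq\Sigma^\omega$, this atom holds if the primary trace of $\bar x$ is in $L_j$. The *evaluation problem* for $\Phi$ asks whether the sentence holds for the goals in the input.

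Concepts form a fragment of Strategy Logic with placeholders for goals. For example, the existence of a Nash equilibrium with winning set $W$ is

$$\exists\bar x\,\Big(\bigwedge_{i\in W}G_i(\bar x)\ \wedge\ \bigwedge_{j\notin W}\forall y_j\,\neg G_j(\bar x_{-j},y_j)\Big).$$

We allow more goals than agents. Adding agents with a single action restores one goal per agent.

## 3 Tree Automata Framework

We first record why the separation works for bounded index. The tree automaton for a concept needs to read only the priorities of the goals, and never their states.

Let $\Phi$ be in prenex form with $b$ quantifier blocks, and let $p\ge2$. Label each history $h\in\Sigma^*$ with the priorities $\lambda_1(h),\dots,\lambda_m(h)<p$ and with the action $x(h)$ of each free variable $x$. The atom $G_j(\bar x)$ is recognized by an alternating automaton with $p$ states. It sends one copy in direction $\bar x(h)$, in a state of priority $\lambda_j(h)$.

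Boolean operations give an automaton of size $p^{O(1)}$ for the matrix of $\Phi$. We remove each existential block by nondeterminization and projection, and each universal block dually. The result $T_{\Phi,p}$ has size $\exp_b(p^{O(1)})$. Throughout this section, constants depend only on $\Phi$.

**Theorem 3.1.** *The automaton $T_{\Phi,p}$ accepts $(\lambda_1,\dots,\lambda_m)$ iff $\Phi$ holds for the goals these functions define. If the goals are DPAs with at most $p$ priorities and their product has $n$ states, then:*

1. *$\Phi$ can be evaluated in time $\exp_{b+1}(p^{O(1)})\cdot n^{O(1)}$.*
2. *If $\Phi$ has the form $\exists x\,\Phi'$ and holds, then some witness $x$ is computed by a Moore machine with at most $\exp_b(p^{O(1)})\cdot n$ states.*

*Proof.* The first statement follows by induction along the construction. For (1), negate $\Phi$ if necessary so that its first block is existential. Then $T_{\Phi,p}$ is nondeterministic. The product of the DPAs generates the input tree, so acceptance is a parity game on the product of the DPAs with $T_{\Phi,p}$. Apply [4].

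For (2), let Player 0 in this game also choose the projected actions of the first block. A positional winning strategy is the required machine. ∎

**Corollary 3.2.** *Every concept is in P on DFA goals, and on DPAs with a bounded number of priorities. It is in 2EXPTIME on $\mathrm{LTL}_f$ and $\mathrm{LDL}_f$ goals. A concept with $b$ blocks is in $(b+2)$-EXPTIME on LTL goals.*

This is consistent with the PSPACE-hardness in [22], where the number of goals is part of the input.

## 4 Monadic Framework

Both lower bounds are easier to describe in monadic second-order logic (MSO) on a tree. Fix a finite alphabet $\Delta$. *Nodes* are words in $\Delta^*$ and *branches* are words in $\Delta^\omega$. A *monadic formula* quantifies over nodes, sets of nodes and branches. It may use membership, the child and prefix relations, one given set $J$ of nodes, and one given set $K$ of branches.

### 4.1 From Monadic Formulas to Concepts

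Consider three agents with $\Sigma_0=\Delta\cup\{\#\}$, $\Sigma_1=\{0,1\}$ and $\Sigma_2=\Lambda$, where $\Lambda$ is any finite alphabet. Intuitively, agent 0 walks along a branch and agent 1 marks nodes. Agent 2 is needed only in Section 6, and we omit it when $|\Lambda|=1$. The goals are as follows.

- $H_a$, for each $a\in\Sigma_0$: agent 1 eventually plays 1, and at the first such step agent 0 plays $a$.
- $I_J$: agent 1 eventually plays 1, and the actions of agent 0 before the first such step form a word of $J$.
- An arbitrary *main goal* $L$.

Each $H_a$ is a fixed DFA goal, and $I_J$ is a DFA goal when $J$ is regular. We omit $I_J$ when $J$ is not used.

Fix a strategy $z$ of agent 2. For a finite or infinite word $v$ over $\Sigma_0$, let $\bar v$ be the history or trace in which agent 0 plays $v$, agent 1 always plays 0, and agent 2 follows $z$. Put

$$K_{L,z}=\{\pi\in\Delta^\omega:\bar\pi\in L\}.$$

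For a strategy $x$ of agent 1, let $S_x$ be the set of prefix-minimal $v\in\Sigma_0^*$ with $x(\bar v)=1$. Every antichain in $\Sigma_0^*$ has this form. We say that $x$ *codes* the set $\{u\in\Delta^*:u\#\in S_x\}$. Every $X\subseteq\Delta^*$ is coded by some strategy, since $X\#$ is an antichain.

**Lemma 4.1.** *Every monadic formula $\varphi(\bar X)$ has a translation $\widehat\varphi(\bar x,z)$ in the language of concepts, independent of $L$ and $J$, that holds iff $\varphi$ holds of $J$, $K_{L,z}$ and the sets coded by $\bar x$. Set quantifiers become strategy quantifiers of the same kind, and the quantifier depth grows by at most an absolute constant.*

*Proof.* For a strategy $y$ of agent 0, let $\pi_y$ be its sequence of actions when agent 1 always plays 0 and agent 2 follows $z$. Every word in $\Sigma_0^\omega$ has this form. Suppressing $z$, the atom $H_a(y,x)$ holds iff $\pi_y$ has a prefix $va$ with $v\in S_x$. Let $H=\bigvee_aH_a$. We claim that

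$$S_{x'}\subseteq S_x\iff\forall y\bigwedge_a\big(H_a(y,x')\to H_a(y,x)\big).$$

$(\rightarrow)$ This is immediate.

$(\leftarrow)$ Let $u\in S_{x'}$ and take letters $a\ne b$. The word $uab^\omega$ has a prefix $va$ with $v\in S_x$, and $uba^\omega$ has a prefix $v'b$ with $v'\in S_x$. Both $v$ and $v'$ are prefixes of $u$, and $S_x$ is an antichain, so $v=v'$. If $v$ were a proper prefix of $u$, the next letter of $u$ would be both $a$ and $b$. Hence $u=v\in S_x$.

With inclusion we can express that $S_x$ is empty or a singleton. Represent a word $v$ by any $x$ with $S_x=\{v\}$. Then:

- $v$ is a prefix of $\pi_y$ iff $H(y,x)$;
- $v$ is a prefix of the word represented by $x'$ iff $\forall y\,(H(y,x')\to H(y,x))$;
- that word is $va$ iff $\forall y\,(H(y,x')\leftrightarrow H_a(y,x))$;
- $v\in J$ iff $\exists y\,I_J(y,x)$.

We can therefore restrict node and branch variables to words without $\#$. Membership of $u$ in the set coded by $x$ is the inclusion $\{u\#\}\subseteq S_x$. Finally, a branch $\pi_y$ is in $K_{L,z}$ iff $L(y,x)$ holds for some $x$ with $S_x=\emptyset$. Substitute these definitions into $\varphi$. ∎

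### 4.2 Rounds and Large Sets

From now on $\Delta$ is a disjoint union $\Gamma\cup E$, with a distinguished letter $s\in\Gamma$. A *round start* is the empty word or a word ending in a letter of $E$. The *round* of a round start $r$ is $r\Gamma^*$, so the rounds partition $\Delta^*$.

For $u\in\Gamma^*$ and $e\in E$, the node $rue$ is an *$e$-exit* of round $r$. It starts a new round. Each of our constructions gives every exit a *level* in $\mathbb N$ and fixes a bound $N$. For a branch $\pi$, let $\mu_e(\pi)$ be the least $j\le N$ such that $\pi$ passes through infinitely many $e$-exits of level $j$, or $\infty$ if there is none.

A *tree* $U$ is a set of nodes with a prefix-least element, its root, such that every other node of $U$ has its parent in $U$ and every node of $U$ has a child in $U$. We never count the root among the exits of $U$. A *cone* of $U$ consists of all extensions in $U$ of some node of $U$. A set $D$ is *dense* in $U$ if every node of $U$ has a proper extension in $D\cap U$.

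**Definition 4.2 (Large, Stable).** A set $K$ of branches is *large* in $U$ if there is a dense set $D$ such that every branch of $U$ with infinitely many prefixes in $D$ belongs to $K$. The tree $U$ is *stable* if, for all $e\in E$ and $j\le N$, the $e$-exits of level $j$ are either dense in $U$ or absent from it.

Largeness is the usual notion of comeagerness, phrased so that it is visibly a monadic formula.

**Lemma 4.3.** *Let $U$ be a tree.*

1. *A large set contains a branch of $U$ and is large in every cone of $U$. Supersets and finite intersections of large sets are large.*
2. *If $j\le N$, the $e$-exits of level $j$ are dense in $U$, and $U$ has no $e$-exit of lower level, then $\{\pi:\mu_e(\pi)=j\}$ is large in $U$.*
3. *$U$ has a stable cone, and all cones of a stable tree are stable.*

*Proof.* For (1), repeatedly extending into $D$ produces a branch in the large set. The same $D$ serves for cones and supersets. Given dense sets $D_1,D_2$, follow each path from the root, waiting alternately for a node of $D_1$ and a later node of $D_2$. The nodes at which a wait for $D_2$ ends form a dense set. A branch that visits this set infinitely often visits both $D_1$ and $D_2$ infinitely often.

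For (2), take $D$ to be the $e$-exits of level $j$. For (3), choose a cone in which the fewest pairs $(e,j)$ with $j\le N$ occur. Each of these pairs then occurs in every subcone. Density and absence both pass to cones. ∎

## 5 Complexity for Unbounded Index

### 5.1 A Goal That Compares Numbers

Let $E=\{a,b\}$. Let $w\in\Gamma^*$ contain a letter other than $s$, and put $N=|w|$. For $u\in\Gamma^*$, let $d(u)$ be the number of consecutive letters $s$ at the end of $u$, capped at $N$. The exit $rue$ has level $d(u)$. Define

$$K_w=\{\pi:\mu_a(\pi)<\mu_b(\pi)\}\ \cup\ \{rw^\omega:r\text{ is a round start}\}.$$

Branches in the first part have infinitely many exits, and branches in the second have finitely many.

The set $K_w$ has an LTL definition of size polynomial in $N$. Put

$$\rho_{e,j}=\mathsf{GF}\Big(\neg s\wedge\bigwedge_{i=1}^{j}\mathsf X^is\wedge\mathsf X^{j+1}e\Big)\quad(j<N),\qquad \rho_{e,N}=\mathsf{GF}\Big(\bigwedge_{i=0}^{N-1}\mathsf X^is\wedge\mathsf X^Ne\Big).$$

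The first part of $K_w$ is $\bigvee_{j\le N}(\rho_{a,j}\wedge\bigwedge_{i\le j}\neg\rho_{b,i})$. The second is $\eta\vee\mathsf F((a\vee b)\wedge\mathsf X\eta)$, where

$$\eta=\bigwedge_{i<N}\mathsf X^iw_i\ \wedge\ \mathsf G\bigwedge_{\sigma\in\Delta}(\sigma\to\mathsf X^N\sigma).$$

It also has a DPA of polynomial size. The automaton tracks $d$ and whether the current round has followed $w^\omega$ so far. A $b$-exit of level $j$ has priority $2j+1$, and an $a$-exit of level $j$ has priority $2j+2$. Any other step has priority $2N+4$ if the round still follows $w^\omega$, and $2N+3$ otherwise. Both descriptions are computable from $w$ in polynomial time.

### 5.2 Evaluating a Formula in All Rounds

Let $\mathcal A_w$ be the following structure. Its positions are the finite prefixes of $w^\omega$, in their natural order, each labeled with the letter that follows it. It has one further relation: $u\prec u'$ iff $d(u)<d(u')$. Note that $d(u)<N$ at every position.

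For $X\subseteq\Delta^*$ and a round start $r$, let $X^r$ be the set of positions $u$ with $ru\in X$. Since rounds are disjoint, choosing $X$ amounts to choosing a set of positions independently in every round.

We do not attempt to define $\prec$ inside a given round. It is enough to distinguish a statement that holds in all rounds from one that holds in none, because this distinction is preserved by quantifiers.

**Lemma 5.1.** *For every MSO formula $\theta(\bar X)$ in the vocabulary of $\mathcal A_w$ there is a monadic formula $\theta^*(\bar X)$, independent of $w$, such that for $K=K_w$ and all sets $\bar X$ of nodes:*

1. *if $\mathcal A_w\models\theta(\bar X^r)$ for every $r$, then $\theta^*(\bar X)$ holds;*
2. *if $\mathcal A_w\models\theta(\bar X^r)$ for no $r$, then $\theta^*(\bar X)$ fails.*

*One may take $(\exists X\theta)^*=\exists X\theta^*$ and $(\forall X\theta)^*=\forall X\theta^*$.*

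*Proof.* **Quantifiers.** Suppose $\theta^*$ has both properties. If $\exists X\theta$ holds in every round, choose a witness in each round and combine them into one set $X$. Then $\theta^*$ holds of $X$. If $\exists X\theta$ holds in no round, then for every $X$ the formula $\theta$ holds in no round, so $\theta^*$ fails. The universal case is dual.

**Normal form.** Put $\theta$ in prenex form, treating subformulas without $\prec$ as atomic. Replace position variables by set variables, letting a set stand for its least element, or for the first position if it is empty. Write the matrix in conjunctive normal form.

A literal $\neg(v\prec v')$ is equivalent to $d(v')<d(vs)$, because $d(v)<N$. A literal $\gamma$ without $\prec$ is equivalent to $\gamma\wedge d(\varepsilon)<d(s)$. Each clause is thus equivalent to a statement

$$\exists u,u'\in\Gamma^*\ \big(\alpha(\bar Z,u,u')\wedge d(u)<d(u')\big).\tag{$\dagger$}$$

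Here $\bar Z$ lists all the set variables, and $\alpha$ is an MSO formula on the tree $\Gamma^*$ with a predicate for the prefixes of $w^\omega$. The formula $\alpha$ lists the pairs that the clause offers and does not mention $d$.

The conjunction of the clauses can be replaced by one more universal set quantifier. The cardinality of that set selects a clause, and all sufficiently large cardinalities select the last one. The selection can be absorbed into $\alpha$. So $\theta$ is equivalent to a string of set quantifiers followed by a single statement $(\dagger)$, and it remains to translate $(\dagger)$.

**One comparison.** The only branch of $K_w$ in $r\Gamma^\omega$ is $rw^\omega$. The prefixes of $w^\omega$ are therefore definable inside every round, and so is $\alpha$. We translate $(\dagger)$ as the assertion that there are sets $Y,Y'$ with the following properties.

- **(a)** Every round $r$ contains exactly one node $ru_r$ of $Y$ and exactly one node $ru'_r$ of $Y'$, and $\alpha(\bar Z^r,u_r,u'_r)$ holds.
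- **(b)** $K$ is large in some cone of $T$, where $T$ is the least prefix-closed set that contains $\varepsilon$ and, with each round start $r$, the exits $ru_ra$ and $ru'_rb$.

This is a monadic formula. Every branch of $T$ has infinitely many exits, so on these branches membership in $K_w$ means $\mu_a<\mu_b$.

By Lemma 4.3(3), every cone of $T$ contains a stable cone $U$ rooted at a round start. For any such $U$, put $m_a=\min_rd(u_r)$ and $m_b=\min_rd(u'_r)$, with $r$ ranging over the round starts in $U$. By Lemma 4.3, the set of branches with $\mu_a=m_a$ and $\mu_b=m_b$ is large in $U$. Hence $K_w$ is large in $U$ iff $m_a<m_b$.

Suppose $(\dagger)$ holds in every round. Choose $Y,Y'$ satisfying (a) with $d(u_r)<d(u'_r)$ for all $r$. A round that attains $m_b$ shows that $m_a<m_b$, so (b) holds.

Suppose $(\dagger)$ holds in no round, and let $Y,Y'$ satisfy (a). Then $d(u_r)\ge d(u'_r)$ for all $r$. In every $U$ as above, a round that attains $m_a$ shows that $m_a\ge m_b$. Since largeness passes to cones, (b) fails. ∎

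### 5.3 $k$-EXPSPACE Lower Bound

We reduce from quantified propositional temporal logic (QPTL). A sentence with $\ell$ blocks has the form

$$\xi=\exists\mathcal P_1\,\forall\mathcal P_2\cdots Q_\ell\mathcal P_\ell\ \psi,$$

where the $\mathcal P_i$ are disjoint finite sets of propositions and $\psi$ is an LTL formula over their union. Quantifiers range over valuations at all times. We use two results of Sistla, Vardi and Wolper [23], for each fixed $k\ge1$.

- **(Q1)** Truth of sentences with $k+1$ blocks is $k$-EXPSPACE-hard.
- **(Q2)** There are true sentences $\xi_n$ of size polynomial in $n$, with a number of blocks depending only on $k$, such that in every witness for $\mathcal P_1$ a designated $q\in\mathcal P_1$ holds exactly once, at a time at least $\exp_k(n)$. These come from the distance formulas used to prove (Q1).

For fixed $\ell$, we write $\xi$ as a word that one formula can interpret. Let

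$$\Gamma=\{s,\vdash,\triangleleft,\triangleright,\neg,\wedge,\mathsf X,\mathsf U,P_1,\dots,P_\ell\}.$$

Assume that $\psi$ uses only $\neg,\wedge,\mathsf X,\mathsf U$, and number its distinct subformulas from 1, beginning with $\psi$. The *record* of subformula $i$ is $s^i\,\kappa\,s^j\triangleleft s^{j'}\triangleright$. Here $\kappa$ is its main connective, or $P_h$ if it is a proposition in $\mathcal P_h$. The numbers $j,j'$ are those of its operands, with 0 for a missing operand. Let $w(\xi)$ be $\vdash$ followed by all the records in order.

In $\mathcal A_{w(\xi)}$, copy number $t$ of $w(\xi)$ represents time $t$. A *head* is a position whose label is not among $s,\vdash,\triangleleft,\triangleright$. At a head, $d$ is the number of its subformula. At the next positions labeled $\triangleleft$ and $\triangleright$, it gives the numbers of the operands.

Given a set $Z$ of positions, let $\mathrm{val}(u,t)$ say that $Z$ contains a head $h$ in copy $t$ with $d(h)=d(u)$. This is first-order definable using $\prec$, with copies represented by their $\vdash$ positions. Let $\theta_0(X_1,\dots,X_\ell)$ say that some set $Z$ satisfies the following.

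1. A head labeled $P_i$ is in $Z$ iff it is in $X_i$.
2. Let $h$ be any other head, in copy $t$, with operand positions $u,u'$. According to its label, $h\in Z$ iff:
   - for $\neg$: not $\mathrm{val}(u,t)$;
   - for $\wedge$: $\mathrm{val}(u,t)$ and $\mathrm{val}(u',t)$;
   - for $\mathsf X$: $\mathrm{val}(u,t+1)$;
   - for $\mathsf U$: $\mathrm{val}(u',t')$ for some $t'\ge t$ such that $\mathrm{val}(u,t'')$ whenever $t\le t''<t'$.
3. The first head is in $Z$.

The sets $X_i$ specify a valuation of the propositions. By induction on subformulas, (1) and (2) say exactly that $Z$ records the truth value of each subformula at each time. Therefore $\xi$ is true iff $\mathcal A_{w(\xi)}$ satisfies

$$\theta_\ell=\exists X_1\forall X_2\cdots Q_\ell X_\ell\ \theta_0.$$

**Theorem 5.2.** *There is a constant $c$ such that, for every $k\ge1$, some two-agent concept $\Phi_k$ with at most $k+c$ quantifier blocks is $k$-EXPSPACE-hard under polynomial-time reductions. This holds with all goals but one being fixed DFAs, whether the remaining goal is given in LTL or as a DPA.*

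*Proof.* Take $\ell=k+1$, and let $\Phi_k$ be the translation of $\theta_\ell^*$ given by Lemma 4.1, without agent 2. Given $\xi$, let the main goal require that the actions of agent 0 form a branch in $K_{w(\xi)}$. By Section 5.1, both descriptions of this goal are computable in polynomial time.

The sentence $\theta_\ell$ has no free variables, so it holds either in all rounds or in none. By Lemmas 5.1 and 4.1, $\Phi_k$ holds iff $\xi$ is true. Hardness follows from (Q1).

It remains to count blocks. In $\theta_0$, only condition (1) depends on $\ell$, and it has one quantifier and does not use $\prec$. In both translations, a larger alphabet only lengthens conjunctions and disjunctions. Thus $\Phi_k$ consists of $\ell$ quantifiers followed by a formula whose quantifier depth is bounded independently of $k$. Such a formula has a prenex form with boundedly many blocks. ∎

By Corollary 3.2, the number of blocks is optimal up to an additive constant. The two results also show that a language reduces in polynomial time to the evaluation of some concept on LTL goals iff it is elementary.

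### 5.4 Strategy Size and Slowly Growing Index

The same construction limits strategy extraction, one of the problems raised in [22].

**Theorem 5.3.** *For every $k$ there are a two-agent concept $\exists x\,\Phi'(x)$ and LTL goals $L_n$ of size polynomial in $n$, the other goals being fixed DFAs, such that the concept holds but every Moore machine computing a witness $x$ has more than $\exp_k(n)$ states.*

*Proof.* Apply the construction to the sentences $\xi_n$ of (Q2). Let $x$ be a witness for the first quantifier, and let $X_1$ be the set it codes. By Lemma 5.1(2), in some round $r$ the set $X_1^r$ witnesses the first quantifier of $\theta_\ell$. Let $h_t$ be the head of $q$ in copy $t$. Then $rh_t\in X_1$ for exactly one value $t=t^*$, and $t^*\ge\exp_k(n)$.

Since $rh_{t^*}\#\in S_x$, we have $x(\bar v)=0$ for every prefix $v$ of $rh_{t^*}$. So for $t\le t^*$, the state $\sigma_t$ of the machine after $\overline{rh_t}$ determines whether $rh_t\in X_1$. The word read between $h_t$ and $h_{t+1}$ does not depend on $t$. If $\sigma_t=\sigma_{t'}$ with $t<t'\le t^*$, then $\sigma_{t^*-(t'-t)}=\sigma_{t^*}$, contradicting the uniqueness of $t^*$. Hence $\sigma_0,\dots,\sigma_{t^*}$ are distinct. ∎

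Polynomial time is lost once the number of priorities reaches an iterated logarithm of the input size.

**Corollary 5.4.** *Restrict the input to DPAs with $n$ states in total and at most $p(n)\ge2$ priorities each.*

1. *If for every $j$ we have $\exp_j(p(n))\le n$ for all large $n$, then every concept is in P.*
2. *If for some $j$ we have $\exp_j(p(n))\ge n$ for all $n$, then for every $k$ some concept is not in $k$-EXPTIME.*

*Proof.* Part (1) follows from Theorem 3.1. For (2), take an instance of $\Phi_{k+j+1}$ with at most $n_0$ states and priorities. Pad it with unreachable states to size $n=\exp_j(n_0)$. Then $p(n)\ge n_0$, so the restriction is met. A $k$-EXPTIME algorithm would now decide a $(k+j+1)$-EXPSPACE-hard problem in $(k+j)$-EXPTIME, contradicting the space hierarchy theorem. ∎

## 6 Undecidability for Infinite Index

We first write a monadic sentence asserting that $K$ certifies an accepting run of a counter machine. We then show that any Borel goal of infinite index lets a strategy supply such a certificate.

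### 6.1 Certifying a Run

Fix a deterministic two-counter machine $M$, with an accepting and a rejecting sink, whose sets of accepted and rejected inputs are recursively inseparable. Minsky's simulation of Turing machines provides one [17]. Its states are $0,\dots,q-1$, and it starts in state 0 with counters $(n,0)$.

We encode configurations by triples that only increase. A triple $(x_0,x_1,x_2)\in\mathbb N^3$ stands for state $x_0\bmod q$ and counters $x_1-x_0$ and $x_2-x_0$. The state and the tests $x_1=x_0$ and $x_2=x_0$ determine the next state $q'$ and the counter changes $\delta_1,\delta_2\in\{-1,0,1\}$. Take $g\in\{3,\dots,q+2\}$ with $x_0+g\equiv q'\pmod q$, and put

$$f(x_0,x_1,x_2)=(x_0+g,\ x_1+g+\delta_1,\ x_2+g+\delta_2).$$

The function $f$ is MSO-definable on $(\mathbb N,+1)$ and increases every coordinate by at least 2. The run on input $n$ is $c_0=(0,n,0)$, $c_{t+1}=f(c_t)$.

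Let $\Gamma=\{s\}$ and $E=\{a_i,b_i:i=0,1,2\}$. The exit $rs^je$ has level $j$. Let $J_n=\{rs^n:r\text{ is a round start}\}$.

An *assignment* $X$ gives each round start $r$ a triple $X(r)=(X_0(r),X_1(r),X_2(r))$. It is represented by the three node sets $\{rs^{X_i(r)}\}_r$. We identify a triple with the corresponding constant assignment. An $a_i$-exit or $b_i$-exit of round $r$ is *tight* if its level is $X_i(r)$, and *loose* if its level is $X_i(r)+1$.

For a round start $v$, let $T(X,v)$ be the least set that contains $v$ and, with each round start $r$, all nodes $rs^j$ and all $a_i$-exits and $b_i$-exits of $r$ of level at least $X_i(r)$. A tree $U$ is *admissible* for $X$ if, for each $i$:

- the tight $a_i$-exits are dense in $U$; and
- either the tight $b_i$-exits are dense in $U$, or $U$ has no loose $b_i$-exit.

We say that $X$ *passes* if, for some round start $v$, the set $K$ is large in every admissible tree $U\subseteq T(X,v)$. Let $\Theta$ be the conjunction of two statements.

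- **(Start)** The assignment $c_0$ passes.
- **(Step)** If an assignment $X$ passes, then some $X(r)$ is not rejecting, and either some $X(r)$ is accepting or $f\circ X$ passes.

The assignment $c_0$ is definable from $J=J_n$, and $f\circ X$ is definable round by round. So $\Theta$ is a single monadic sentence, independent of $n$.

**Lemma 6.1.** *Let $J=J_n$. If $M$ rejects $n$, then no set $K$ satisfies $\Theta$. If $M$ accepts $n$, then some $K$ of finite index does.*

*Proof.* Suppose $M$ rejects $n$ and $\Theta$ holds. No $c_t$ is accepting, so by induction every constant assignment $c_t$ passes. Some $c_t$ is rejecting, which contradicts (Step).

Suppose now that $c_\tau$ is accepting. Let $R=\{c_0,\dots,c_\tau\}$, let $N$ exceed all coordinates of $c_\tau$, and put

$$K=\big\{\pi:(\mu_{a_0}(\pi),\mu_{a_1}(\pi),\mu_{a_2}(\pi))\in R\ \text{ and }\ \mu_{b_i}(\pi)\ne\mu_{a_i}(\pi)+1\text{ for all }i\big\}.$$

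This set is LTL-definable as in Section 5.1, so it has finite index.

**Claim A.** *If $c\in R$ and $X(r)=c$ at every round start of $T(X,v)$, then $X$ passes.*

Let $U\subseteq T(X,v)$ be admissible. By Lemma 4.3(2), $\mu_{a_i}$ equals the $i$-th coordinate of $c$ on a large set. If the tight $b_i$-exits are dense, the same holds for $\mu_{b_i}$. Otherwise $U$ has no loose $b_i$-exit, so on no branch of $U$ does $\mu_{b_i}$ exceed that coordinate by exactly 1. Intersecting over $i$ shows that $K$ is large in $U$.

**Claim B.** *If $X$ passes, then there are $c\in R$ and a round start $u$ such that $X(r)=c$ at every round start of $T(c+(2,2,2),u)$.*

Let $v$ witness that $X$ passes. We make the coordinates constant one at a time. We construct numbers $m_0,m_1,m_2$ and trees $T(X,v)=U_0\supseteq U_1\supseteq U_2\supseteq U_3$, rooted at round starts. At every round start $r\in U_i$ they satisfy the following invariant.

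1. $X_h(r)=m_h$ for all $h<i$.
2. $U_i$ contains all nodes $rs^j$. For every $h$, the $a_h$-exits of $r$ in $U_i$ are those of level at least $X_h(r)$.
3. The $b_h$-exits of $r$ in $U_i$ are those of level at least $X_h(r)+2$ if $h<i$, and those of level at least $X_h(r)$ if $h\ge i$.

The invariant holds for $U_0$. It implies admissibility, and it is inherited by cones rooted at round starts.

Given $U_i$ with $i\le2$, pass to a stable cone $V$ rooted at a round start. Since $K$ is large in $V$, some branch of $V$ lies in $K$. The least level $m_i$ of an $a_i$-exit of $V$ is therefore below $N$. Thus $X_i\ge m_i$ at all round starts of $V$, and by stability the round starts with $X_i=m_i$ are dense in $V$.

Obtain $V'$ from $V$ by deleting all $b_i$-exits of level $m_i$, together with their extensions. The round starts with $X_i=m_i$ are still dense in $V'$. Indeed, from any node of $V'$ move to a later round start in $V'$, and from there follow a path in $V$ as far as its first round start with $X_i=m_i$. The earlier rounds on this path have $X_i>m_i$, so the path uses no deleted exit.

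It follows that the $a_i$-exits of level $m_i$ and the $b_i$-exits of level $m_i+1\le N$ are dense in $V'$, and that neither letter has an exit of lower level there. By Lemma 4.3, $\mu_{b_i}=\mu_{a_i}+1$ on a large set. So $K$ is not large in $V'$, and by the choice of $v$ the tree $V'$ is not admissible.

The deletion preserved every admissibility condition except the one for $b_i$. Hence the tight $b_i$-exits are not dense in $V'$, and some cone of $V'$ rooted at a round start has none. Every round of $V'$ with $X_i>m_i$ has kept its tight $b_i$-exit. So $X_i=m_i$ at all round starts of this cone. Deleting its $b_i$-exits of level $m_i+1$, with their extensions, gives $U_{i+1}$.

Finally, put $c=(m_0,m_1,m_2)$. In $U_3$, both $K$ and the set of branches with $(\mu_{a_0},\mu_{a_1},\mu_{a_2})=c$ are large. They intersect, so $c\in R$. If $u$ is the root of $U_3$, then $T(c+(2,2,2),u)\subseteq U_3$. This proves Claim B.

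(Start) follows from Claim A. For (Step), let $X$ pass, and take $c=c_t$ and $u$ from Claim B. Then $X(u)=c_t$ is not rejecting, and it is accepting if $t=\tau$. If $t<\tau$, then $f\circ X$ equals $c_{t+1}$ at every round start of $T(c_t+(2,2,2),u)$. Since $c_{t+1}\ge c_t+(2,2,2)$, induction along paths shows that this tree contains $T(f\circ X,u)$. By Claim A, $f\circ X$ passes. ∎

### 6.2 Supplying the Certificate by a Strategy

Let $C\subseteq\Lambda^\omega$. In the game of Section 4.1, let the main goal $L_C$ require that the actions of agent 2 form a word in $C$. The next lemma is Wadge's argument [11, Section 21.E].

**Lemma 6.2.** *If $C$ is Borel and has infinite index, then every $K\subseteq\Delta^\omega$ of finite index equals $K_{L_C,z}$ for some strategy $z$ of agent 2.*

*Proof.* Consider the game in which, at each step, Player 0 chooses a letter of $\Lambda$ and then Player 1 chooses a letter of $\Delta$. They produce words $\zeta$ and $\pi$, and Player 0 wins if $\zeta\in C\Leftrightarrow\pi\in K$. This game is Borel and hence determined.

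Suppose Player 1 has a winning strategy. It gives a length- and prefix-preserving map $g$ with $\zeta\in C$ iff $g(\zeta)\notin K$. If $\lambda$ defines $K$, then $u\mapsto\lambda(g(u))+1$ defines $C$, contradicting infinite index.

So Player 0 has a winning strategy. Each of its choices depends only on the earlier letters of $\pi$, so agent 2 can follow it. On histories containing $\#$, agent 2 may play arbitrarily. ∎

**Theorem 6.3.** *For every finite alphabet $\Lambda$ there is a three-agent concept $\Psi$ with the following property. For every Borel set $C\subseteq\Lambda^\omega$ of infinite index, evaluating $\Psi$ is undecidable when one goal is fixed to $L_C$, one goal is an input DFA, and the others are fixed DFAs.*

*Proof.* Let $\Psi=\exists z\,\widehat\Theta(z)$, using Lemma 4.1. From $n$ we can compute a DFA for $I_{J_n}$. If $M$ accepts $n$, then $\Psi$ holds by Lemmas 6.1 and 6.2. If $M$ rejects $n$, then $\Psi$ fails by Lemma 6.1. A decision procedure for $\Psi$ would therefore separate the accepted inputs of $M$ from the rejected ones. ∎

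**Corollary 6.4.** *Theorem 6.3 applies to $\Lambda=\{0,1\}$ and the mean-payoff goal*

$$C=\Big\{\zeta:\liminf_{n\to\infty}\tfrac1n\textstyle\sum_{t<n}\zeta_t\ge1\Big\}.$$

*Proof.* The set $C$ consists of the sequences of density 1. It is $\mathbf\Pi^0_3$-complete [12], so it is Borel and lies outside $\mathbf\Delta^0_3$. Its index is therefore infinite. ∎

## 7 Concluding Remarks

Our central result, Theorem 5.2, shows that fixed solution concepts reach every level of the exponential hierarchy on LTL goals, although all of them are in 2EXPTIME on $\mathrm{LTL}_f$ goals.

**Separation of Strategic and Temporal Reasoning.** With agents and actions fixed, the approach of Rajasekaran and Vardi extends to every first-order concept. Finite horizons make this possible by bounding the index. When the index is unbounded, compiling the goals to deterministic automata no longer confines the cost, since the strategic quantifiers can use the priorities to compute. A single Borel goal of infinite index on one agent's actions, together with DFA goals, already gives undecidability.

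**Future Work.** Our hard concepts were built for the reductions, and we do not know whether a concept of independent game-theoretic interest is equally hard. We have also not classified nonregular goals of finite index. For these, Theorem 3.1 reduces each concept to a two-player game on an infinite graph, whose decidability depends on the goals.

## Notation Glossary

| Symbol | Meaning |
|---|---|
| $\Phi,\Psi$ | Solution concepts |
| $\lambda$, $p$ | A priority function and its number of priorities |
| $T_{\Phi,p}$ | The tree automaton for $\Phi$ on goals with $p$ priorities |
| $\Gamma$, $E$ | Letters that stay in a round, and exit letters |
| $J$, $K$ | The given set of nodes and the given set of branches |
| $\widehat\varphi$ | Translation of a monadic formula into the language of concepts |
| $\mu_e(\pi)$ | Least level, up to $N$, at which $\pi$ takes $e$-exits infinitely often |
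| $\mathcal A_w$ | The word $w^\omega$ with the comparison $\prec$ |
| $\theta^*$ | The formula that evaluates $\theta$ in all rounds |
| $T(X,v)$ | The tree from $v$ whose exits have levels at least those assigned by $X$ |
| $\Theta$ | The sentence stating that $K$ certifies a run of $M$ |
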